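# A Staircase for Every Finite Automaton: Bits per Example in Token-Symmetric Learning from Long Random Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any finite automaton can be written into a small recurrent network that is exact in float32. We ask when it can be learned instead. Fix an automaton, spell its letters with $q$ tokens, and label uniformly random strings of a suitable polynomial length by the final output. The learner treats token names symmetrically and extracts $k$ bits from each example, adaptively and with unlimited memory and computation. For every automaton we give computable heights $\alpha_0\le\alpha_1\le\cdots$ that determine the best accuracy as $q$ grows. With $k=O(q^d+\log^2q)$, polynomially many examples reach $\alpha_d-o(1)$. With $k=cq^{d+1}$, even $2^{cq}$ examples do not exceed $\alpha_d+o(1)$. The lower bound covers noise-free float32 SGD and Adam on per-example gradients, with any batch size, when parameters times epochs fits the budget. Every integer exponent occurs, and some small automata defeat every polynomial budget. One is following a single ball under three cups, although following all three cups needs only $\Theta(q)$ bits.

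## 1 Introduction

Bhattacharjee et al. (2026) certify small networks that a language model writes from a specification. They also find that tuned gradient descent (GD) on the same architecture often fails. For checksums they prove that gradients vary very little across a family of targets. As they note, this does not imply failure on one fixed target. It also does not say which rules are hard.

Two questions follow. Which rules that are easy to write cannot be trained? And can this be proved for the optimiser as it runs, with mini-batches, repeated examples and no injected noise?

We study both for finite automata, which include their Luhn checksum and their gene finder. We use two features of training. A float32 gradient carries a bounded number of bits, however long the example is. And a randomly initialised embedding does not know what the tokens mean. For long uniform strings with one final label, we determine what these two features cost.

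- **A staircase for every automaton.** The best accuracy is a step function of the number of bits taken from each example. Above $O(\log^2q)$ bits, steps occur only at integer powers of the vocabulary size $q$, and we locate them up to constant factors (Theorem 1).
- **A formula for groups.** When the letters are the elements of a group, the heights come from lower central series (Theorem 2). Every label is learnable with a polynomial budget exactly when the group is nilpotent.
- **Fixed targets that can be written but not trained.** A three-state automaton has a certified network with $O(q)$ weights. For each polynomial bound on parameters and epochs, there is a polynomial length at which float32 Adam stays at chance on it for exponentially many examples (Corollary 3, Section 5).

## 2 Related work and what is new

**Why GD fails.** Shalev-Shwartz et al. (2017) bound gradient variance over a family. Abbe and Boix-Adserà (2022) pass to fixed targets by symmetry, an idea we borrow. Their bounds need gradient noise or a cryptographic assumption. Shoshani and Shamir (2025) treat fixed parities under perturbed GD, and Barzilai and Shamir (2026) treat plain SGD on multi-index models. Some restriction is necessary, since SGD on a designed network can emulate any efficient learner (Abbe and Sandon, 2020).

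**Limited information.** Steinhardt et al. (2016) bound the bits taken from each example and show that parity needs linearly many. Raz (2016) and Garg et al. (2018) bound the memory of one-pass learners. The latter obtain higher powers for random polynomial equations.

**Learning automata.** Giapitzakis et al. (2025) prove statistical-query hardness for a family with a growing number of states, by mixing pairs of automata. Cheng (2026) learns random automata in polynomial time. Solvability governs what shallow circuits and transformers are known to express (Barrington, 1989; Liu et al., 2023). Our boundary is different.

**Tools.** Conjunctions by commutators come from Barrington (1989) and Barrington et al. (1990). Our subgroup $K$ and Lemma 1 adapt absorbing polynomials (Higman, 1967; Aichinger and Mudrinski, 2010). The moment argument in Lemma 2 is modelled on bias bounds for random polynomials and tensors (Ben-Eliezer et al., 2012; Bhrushundi et al., 2020). Bounding a spectral gap by word length is standard (Diaconis and Saloff-Coste, 1993).

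| | targets | learner | matching bounds for each automaton |
|---|---|---|---|
| Bhattacharjee et al. | Luhn-type family | population gradient | no |
| Giapitzakis et al. | constructed family | statistical queries | no |
| Garg et al. | extractor matrices | one pass, bounded memory | no |
| **This paper** | each fixed automaton | symmetric, $k$ bits per example | yes |

## 3 Automata, learners and certificates

**Targets.** An automaton has a finite alphabet $A$, a finite transition monoid $M$ and an output map $f:M\to Y$. We write $[u]\in M$ for the transition map of a word $u$, and $f(u)$ for $f([u])$.

A *dictionary* is a map $\sigma:[q]\to A$ that gives each letter $q/|A|$ tokens. An example is $(w,f(\sigma w))$, where $w$ is uniform in $[q]^n$ and $\sigma w$ is its spelling in letters. To remove periodicity we take $n$ divisible by $m=|M|!$. Accuracy is measured on a fresh example.

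**Learners.** A *$k$-bit learner* has access to $T$ independent examples. It repeatedly chooses one and asks an arbitrary yes/no question about it. It may return to an example at any time, but asks at most $k$ questions about each. It then outputs a predictor. It may be randomised and may know the automaton. Its memory and computation are unlimited.

The learner is *symmetric* if renaming the tokens in its examples renames its output in the same way, in distribution.

**The written network.** Let $E_{v,a}=\mathbf 1[\sigma(v)=a]$, and let $h$ be the one-hot state. On token $v$, compute $\mathrm{relu}(h_j+E_{v,a}-1)$ for each state $j$ and letter $a$. Add each of these units into the state that follows $(j,a)$. This network has $O(q)$ weights, all in $\{0,\pm1\}$. The absolute terms of each unit sum to at most 3. So it is exact in float32 at every length and in every summation order (Bhattacharjee et al., 2026, Theorem 1).

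## 4 Theory: the staircase and its heights

Proofs are in Appendix A. Constants depend only on the automaton and on $d$.

### 4.1 The heights

We use the following facts about finite monoids (Clifford and Preston, 1961).

- $M$ has a unique minimal two-sided ideal $I$.
- $I$ contains an idempotent $e$, and $H=eMe$ is a group with identity $e$.
- For $g\in I$, the sets $gM$ and $Mg$ are minimal right and left ideals.
- The map $g\mapsto ege$ sends the intersection of any minimal right ideal and any minimal left ideal bijectively onto $H$.

Fix a word $z$ with $[z]=e$. If $M$ is a group, then $I=H=M$ and we take $z$ empty.

**What can be hidden.** Let $\theta$ be an equivalence relation on $A$. It records which letters the learner cannot yet tell apart. A *template* on $D$ bits is a word $p$ in symbols $(j,a,b)$ with $j\le D$ and $a\,\theta\,b$. For $\beta\in\{0,1\}^D$, the word $p(\beta)$ replaces each symbol by $a$ if $\beta_j=0$ and by $b$ otherwise.

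Let $\Gamma$ be the set of functions $\beta\mapsto e[p(\beta)]e$. Joining templates with $z$ multiplies these functions pointwise, so $\Gamma$ is a finite group. It contains the constant functions and is closed under fixing a bit. Call $\Phi\in\Gamma$ *absorbing* if $\Phi(\beta)=e$ for all $\beta\ne\mathbf 1$. Then
$$K(\theta,D)=\{\Phi(\mathbf 1):\Phi\in\Gamma\text{ absorbing}\}$$
is a normal subgroup of $H$.

**The blurred label.** Let $K$ be normal in $H$. Put $g,g'\in I$ in the same *class* if $gM=g'M$, $Mg=Mg'$ and $ege\equiv eg'e \pmod K$. Let $\bar f_K(g)$ be the distribution of $f$ on a uniform element of the class of $g$. For $g\notin I$, let it be the point mass at $f(g)$. For any $g_0,g_1\in M$,
$$h\mapsto g_0hg_1\ \text{ maps each coset of $K$ in $H$ bijectively onto a class.}\tag{1}$$
Indeed, the image has right ideal $g_0eM$ and left ideal $Meg_1$, and $e(g_0hg_1)e=(eg_0e)h(eg_1e)$.

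**What remains visible.** A *context* is a pair of words $(u,u')$ such that $m$ divides $|u|+|u'|+1$ and at least one of $[u],[u']$ lies in $I$. Fix $d\ge0$ and put $K=K(\theta,d+1)$. Define $a\,\theta'\,b$ to mean that $a\,\theta\,b$ and
$$\bar f_K(uau')=\bar f_K(ubu')\quad\text{in every context.}$$

Start with all letters equivalent and repeat $\theta\mapsto\theta'$. Within $|A|$ rounds this reaches a fixed point $\theta_d$. With $K=K(\theta_d,d+1)$, define
$$\alpha_d=\lim_{n\to\infty,\ m\mid n}\ \mathbb E_{u\in A^n}\max_y\bar f_K(u)(y).$$
Multiplication by random letters is a Markov chain on $M$ whose periods divide $m$. So the limit exists, is computable, and is approached exponentially fast.

### 4.2 T1: the staircase

**Theorem 1.** Fix an automaton and an integer $d\ge0$. There are $c,C>0$ such that the following hold for $q\ge C$, for $n\ge q^C$ divisible by $m$, and for every dictionary.

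(a) Some symmetric learner, which is not given the dictionary, has $k\le C(q^d+\log^2q)$, $T\le Cq^5$, and accuracy at least $\alpha_d-C/q$ with probability at least $1-2^{-q}$.

(b) Every symmetric learner with $k\le cq^{d+1}$ and $T\le2^{cq}$ has accuracy at most $\alpha_d+2^{-cq}$ with probability at least $1-2^{-cq}$.

Part (b) holds without symmetry if the dictionary is uniformly random. If $M$ is a group, $n\ge q^{3d+3}$ can replace $n\ge q^C$.

The theorem implies that the heights are nondecreasing. Call the least $d$ with $\alpha_d=1$ the *exponent*. If it is finite and positive, accuracy $1-o(1)$ from subexponentially many examples takes $\Theta(q^d)$ bits per example. If it is infinite, then $\sup_d\alpha_d<1$, because $H$ has finitely many subgroups.

### 4.3 T2: permutation automata

Write $\gamma_1(N)=N$ and $\gamma_{j+1}(N)=[\gamma_j(N),N]$ for the lower central series.

**Theorem 2.** Let $M=G$ be a group.

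(a) $K(\theta,D)=\gamma_D(N_\theta)$, where $N_\theta$ is the normal closure of $\{[a]^{-1}[b]:a\,\theta\,b\}$.

(b) Suppose the letters are the elements of $G$. There is a largest normal subgroup $N$ such that $\bar f_{\gamma_{d+1}(N)}$ is constant on cosets of $N$. For this subgroup, $\alpha_d=\mathbb E_{g\in G}\max_y\bar f_N(g)(y)$.

(c) In the setting of (b), every label has finite exponent if and only if $G$ is nilpotent. The largest exponent is then the nilpotency class.

### 4.4 T3: float32 training

**Corollary 3.** In the setting of Theorem 1, suppose a trainer uses an example only to evaluate the loss, the $|Y|$ outputs and the gradient of a model with $P$ parameters, each number in float32. Suppose it does so at most $E$ times per example, on at most $2^{cq}$ examples, and that
$$32E(P+|Y|+1)\le cq^{d+1}.$$
Then the bound of Theorem 1(b) holds for a uniformly random dictionary. It holds for every dictionary if, in addition:

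- tokens enter only through an embedding table with i.i.d. initial rows;
- the optimiser acts entrywise, by the same rule on every row;
- no summation order or other choice of the trainer depends on token names.

SGD, momentum, Adam and AdamW are such optimisers. The remaining architecture, the batch size and the learning rates are arbitrary.

## 5 Results: the classification on examples

In the group rows, the letters are all the group elements.

| automaton | label | heights | exponent |
|---|---|---|---|
| gene finder | ends inside a gene? | $\alpha_0=1$ | 0 |
| Luhn, two digits per letter | valid? | $\alpha_0=0.9$, $\alpha_1=1$ | 1 |
| solvable group $\ne1$ | the product, or whether it is 1 | $\alpha_0<1=\alpha_1$ | 1 |
| nilpotent group of class $d\ge1$ | in a fixed transversal of $\gamma_d$? | $\alpha_{d-1}<1=\alpha_d$ | $d$ |
| three cups ($S_3$) | position of one ball | all $1/3$ | $\infty$ |
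| gene counter | parity of completed genes | all $1/2$ | $\infty$ |
| non-solvable group | the product, or whether it is 1 | all $<1$ | $\infty$ |

**Checksums.** For Luhn, $G=\mathbb Z_{10}$, so $K=G$ at $d=0$ and $K=1$ at $d=1$. For the product or the identity test, the condition in Theorem 2(b) reads $\gamma_{d+1}(N)=N$. When $d\ge1$ this says that $N$ is perfect. The largest perfect normal subgroup is trivial exactly when $G$ is solvable.

**Three cups.** Every $\gamma_{d+1}(S_3)$ contains $A_3$, which moves the ball to each cup equally often. The blurred label is therefore uniform, and $\alpha_d=1/3$. So at length $n\ge q^{3d+3}$, training as in Corollary 3 with $PE\le q^d$ stays at chance. If the label is the whole arrangement, the exponent drops to 1. The learner first finds the sign of each token, and the remaining problem is abelian.

**Genes.** Take the letters *start*, *stop* and *other*. The first enters a gene, the second leaves it, and the third does nothing. For this two-state gene finder, $I$ consists of constant maps. So $H$ is trivial and $\alpha_0=1$.

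Now add a bit that flips whenever a gene ends, and output that bit. We can take $e=[\mathit{stop}]$, and $H\cong\mathbb Z_2$ flips the bit. The template
$$\mathit{start}\ \ \mathit{stop}\ \ (1,\mathit{start},\mathit{other})\cdots(D,\mathit{start},\mathit{other}),$$
placed between two stops, completes one gene if $\beta=\mathbf 1$ and two otherwise. Hence $K=H$ for every $D$ when all letters are equivalent. The blurred label is uniform on $I$, so $\alpha_d=1/2$. An infinite exponent thus needs no non-abelian group.

## 6 Discussion and limitations

**Why writing is cheaper.** The writer is told the dictionary, which takes $O(q)$ bits. The learner must infer it. With $q^d$ bits it can record how an example responds to changes in any $d$ dictionary entries. Whatever a conjunction of $d+1$ entries can change looks like noise to it.

**Limitations.**

1. The results are asymptotic in $q$ and concern uniform strings with one final label. Short strings and intermediate labels are not covered.
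2. The strings are long compared with the budget. This is necessary, since $O(n\log q)$ bits reveal an example.
3. The learner in Theorem 1(a) uses exponential time and is not GD. It shows that no argument from symmetry and gradient size alone can improve the exponent.
4. We do not explain the Luhn experiments of Bhattacharjee et al. Luhn has exponent 1, and an embedding gradient already has order $q$ bits.
5. Each height is computable. Outside groups, we do not show that finiteness of the exponent is decidable.

## Appendix A: Proofs

In A.1 and A.2, $\theta$ is any equivalence relation on $A$, $D=d+1$ and $K=K(\theta,D)$. Throughout, $q$ is large and $n$ is as in Theorem 1.

### A.1 A small table determines everything modulo $K$

Fix $\tau_0:[q]\to A$. Let $\mathcal T$ be the set of maps $\tau:[q]\to A$ with $\tau(v)\,\theta\,\tau_0(v)$ for all $v$. The *table* of $w$ lists $e[\tau w]e$ for those $\tau\in\mathcal T$ that differ from $\tau_0$ on at most $d$ tokens. It has $O(q^d)$ bits.

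**Lemma 1.** The table of $w$ determines $e[\tau w]e$ modulo $K$ for every $\tau\in\mathcal T$.

*Proof.* Suppose $w,w'$ have the same table but disagree modulo $K$ at some $\tau$. Choose $\tau$ as close to $\tau_0$ as possible. It differs from $\tau_0$ on at least $D$ tokens, and we pick $D$ of them. Let $\tau_\beta$ be $\tau$ with the $j$th picked token reset to its value under $\tau_0$ whenever $\beta_j=0$. Then
$$\Phi(\beta)=(e[\tau_\beta w]e)^{-1}(e[\tau_\beta w']e)$$
belongs to $\Gamma$. By minimality, $\Phi(\beta)\in K$ for $\beta\ne\mathbf 1$.

For $j=1,\dots,D$ in turn, replace $\Phi$ by $\Phi\cdot(\Phi|_{\beta_j=0})^{-1}$. This stays in $\Gamma$ and does not change $\Phi$ modulo $K$. It makes $\Phi$ equal to $e$ on the face $\beta_j=0$, and keeps it so on earlier faces. The final function is absorbing. So the original $\Phi(\mathbf 1)$ lies in $K$, a contradiction. ∎

### A.2 Short messages see nothing inside a class

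Fix a dictionary $\sigma$ and put
$$r=\Big\lfloor\frac q{8|A|^2}\Big\rfloor,\qquad t=\binom{\lceil r/4\rceil}{d},\qquad\varepsilon=2^{-r/20}.$$
Thus $rt=\Theta(q^{d+1})$.

For each $i\le2r$ and each ordered pair $a\ne b$ with $a\,\theta\,b$, reserve a token $v_{i,a,b}$ of letter $a$ and a partner of letter $b$, all distinct. This uses at most half the tokens of each letter. For a *secret* $s\in\{0,1\}^{2r}$, let $\pi_s$ swap each $v_{i,a,b}$ with its partner when $s_i=1$. Put $\sigma_s=\sigma\circ\pi_s$. Averages over $s$ are uniform.

**Lemma 2.** Let $\psi:M\to[-1,1]$ vanish outside $I$ and sum to zero on every class. For every partition $\mathcal R$ of $[q]^n$ into at most $2^{rt/4}$ parts,
$$\mathbb E_s\sum_{R\in\mathcal R}\big|\mathbb E_w[\mathbf 1_R(w)\,\psi(\sigma_sw)]\big|\le2\varepsilon .$$

*Proof.* If $K$ is trivial then $\psi=0$, so assume it is not.

**Step 1: words that compute monomials.** For each $\kappa\in K$ fix an absorbing template with value $\kappa$. We can give them a common length $\ell$. To do so, join all of them with copies of $z$, and set the bits to 0 in all but the one wanted.

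Given distinct positions $i_1,\dots,i_D$, spell $(j,a,b)$ by $v_{i_j,a,b}$ if $a\neq b$, and by an unreserved token otherwise. The resulting token word $p$ satisfies
$$e[\sigma_sp]e=\kappa^{s_{i_1}\cdots s_{i_D}}.$$
Let $\mathcal P\subseteq[q]^\ell$ be the set of these words. It includes a word with value $e$ for every $s$.

**Step 2: mixing.** Fix secrets $s^1,\dots,s^{2t}$ and write $h(p)=(e[\sigma_{s^l}p]e)_l\in H^{2t}$. Let $N$ be the normal subgroup of $H^{2t}$ that is $K$ in one chosen coordinate and trivial in the others. Suppose every element of $N$ is a product of at most $q^d$ elements $h(p)$ with $p\in\mathcal P$. We claim
$$\Big|\mathbb E_w\prod_{l=1}^{2t}\psi(\sigma_{s^l}w)\Big|\le2^{-rt}.\tag{2}$$

Let $V\subseteq\ell^2(H^{2t})$ consist of the functions that sum to zero on each coset of $N$. Right translation $\rho$ acts unitarily on $V$. For a unit vector $\Psi\in V$, the average of $\rho(\nu)\Psi$ over $\nu\in N$ is zero. So some $\nu$ moves $\Psi$ by at least 1, and the triangle inequality gives
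$$\max_{p\in\mathcal P}\|\rho(h(p))\Psi-\Psi\|\ge q^{-d}.\tag{3}$$
Let $\mathcal A=\mathbb E_{p\in\mathcal P}\,\rho(h(p))$. One $h(p)$ is the identity, so
$$1-\|\mathcal A\Psi\|^2=\tfrac12\mathbb E_{p,p'}\|\rho(h(p))\Psi-\rho(h(p'))\Psi\|^2\ge q^{-2\ell-2d}.$$
Hence $\mathcal A$ has norm at most $\lambda=1-\frac12q^{-2\ell-2d}$ on $V$.

Fix a spelling $\hat z$ of $z$ by unreserved tokens. Cut $w$ into blocks of length $B=\ell+2|z|$ and a remainder. Call a block *active* if it equals $\hat zp\hat z$ with $p\in\mathcal P$. Blocks are active independently, each with probability at least $q^{-B}$.

Condition on which blocks are active, say $J\ge1$ of them, and on all other tokens. The words $p$ in the active blocks are then independent and uniform in $\mathcal P$. We have $[\sigma_{s^l}w]=g_{0,l}\,h_l\,g_{1,l}$ with $g_{0,l},g_{1,l}$ fixed. The tuple $(h_l)_l$ is a product of $J$ independent factors $h(p)$, interleaved with fixed elements of $H^{2t}$.

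By (1), the function $\Psi(h)=\prod_l\psi(g_{0,l}h_lg_{1,l})$ lies in $V$. Its norm is at most $|H|^t$. Its conditional expectation is obtained by applying $J$ copies of $\mathcal A$ and some translations, and evaluating at the identity. So that expectation is at most $|H|^t\lambda^J$ in absolute value, which also holds for $J=0$. Averaging bounds the left side of (2) by
$$|H|^t\big(1-\tfrac12q^{-B-2\ell-2d}\big)^{\lfloor n/B\rfloor}.$$
This proves (2) for $n\ge q^C$.

If $M$ is a group, use instead $\mathcal A_1=\mathbb E_{v\in[q]}\,\rho(h(v))$. For a unit $\Psi\in V$, put $\Psi_i=\mathcal A_1^i\Psi$ and $\delta^2=1-\|\Psi_\ell\|^2$. For $i<\ell$,
$$\mathbb E_v\|\rho(h(v))\Psi_i-\Psi_{i+1}\|^2=\|\Psi_i\|^2-\|\Psi_{i+1}\|^2\le\delta^2.$$
So each token sends $\Psi_i$ within $\sqrt q\,\delta$ of $\Psi_{i+1}$. Each word of length $\ell$ then sends $\Psi$ within $\ell\sqrt q\,\delta$ of $\Psi_\ell$. One such word acts as the identity, so (3) gives $2\ell\sqrt q\,\delta\ge q^{-d}$. The left side of (2) is therefore at most $|H|^t\exp(-\Omega(n/q^{2d+1}))$. This proves (2) for $n\ge q^{3d+3}$.

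**Step 3: a product bound.** Write $s=(x,\xi)$ with $x,\xi\in\{0,1\}^r$. Fix any $g:\{0,1\}^{2r}\to[-1,1]$ and set
$$F_w(x)=\big(\mathbb E_\xi\,g(x,\xi)\,\psi(\sigma_{(x,\xi)}w)\big)^2\in[0,1].$$
Let $\mu(x)$ be the vector of all multilinear monomials of degree exactly $d$. Call a tuple of points *free* if their vectors $\mu(x)$ are linearly independent modulo every prime dividing $|K|$. We claim that every free tuple $(x^1,\dots,x^t)$ satisfies
$$\mathbb E_w\prod_{j=1}^tF_w(x^j)\le2\cdot2^{-rt}.\tag{4}$$

Expand the $j$th square with independent copies $\xi^j,\tilde\xi^j$. The event that $\xi^j=\tilde\xi^j$ for all $j$ has probability $2^{-rt}$. Outside this event, some pair differs at some position $i$. Say $\xi^j_i=1$ and $\tilde\xi^j_i=0$.

Evaluation at the $t$ points maps integer combinations of the monomials onto $(\mathbb Z/|K|)^t$, because it is onto modulo each prime dividing $|K|$. So some combination $\Pi$ is 1 at $x^j$ and 0 at the other points, modulo $|K|$.

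For $\kappa\in K$, the function $\kappa^{\Pi(x)\xi_i}$ is a product of at most $q^d$ functions from Step 1. It equals $\kappa$ at $(x^j,\xi^j)$ and $e$ at the other $2t-1$ secrets. So (2) applies to this term of the expansion. This proves (4).

**Step 4: most tuples are free.** Fix fewer than $t$ points and a prime dividing $|K|$. Let $Z$ be the set of $x$ for which $\mu(x)$ lies in the span of their vectors.

$Z$ cannot shatter a set of $\lceil r/4\rceil$ coordinates. If it did, the patterns of weight $d$ on that set would give $t$ independent vectors. The Sauer–Shelah lemma then gives $|Z|\le\sum_{i<r/4}\binom ri$. By Hoeffding's inequality this is at most $2^r\exp(-r/8)$.

Suppose $\mathbb E_xF_w(x)\ge\varepsilon^2$. Choose $x^1,\dots,x^t$ in turn. At each step, the points that would break freeness have total measure at most $|K|\exp(-r/8)\le\varepsilon^2/2$. Therefore
$$\mathbb E_{x^1,\dots,x^t}\Big[\mathbf 1_{\rm free}\prod_jF_w(x^j)\Big]\ge(\varepsilon^2/2)^t.$$
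Cauchy–Schwarz, Markov's inequality and (4) now give
$$\Pr_w\Big[\big|\mathbb E_s\,g(s)\psi(\sigma_sw)\big|>\varepsilon\Big]\le\frac{2\cdot2^{-rt}}{(\varepsilon^2/2)^t}\le2^{-rt/2}.\tag{5}$$

**Step 5: partitions.** For a part $R$, let $g(s)$ be the sign of $\mathbb E_w[\mathbf 1_R\psi(\sigma_sw)]$. Exchanging expectations and using (5), this part contributes at most $\varepsilon\Pr(R)+2^{-rt/2}$. The total is at most $\varepsilon+2^{-rt/4}\le2\varepsilon$. ∎

We apply Lemma 2 to the functions $\psi_y(g)=\mathbf 1[f(g)=y]-\bar f_K(g)(y)$.

### A.3 Proof of Theorem 1(b)

Take $\theta=\theta_d$, and take $c$ small enough that $k\le rt/4$. Let $Q_s$ be the law of an example under $\sigma_s$. Let $Q$ draw $w$ uniformly and then $y$ from $\bar f_K(\sigma w)$.

**One example.** Except with probability $2^{-\Omega(n)}$, the string $w$ contains a factor that spells $z$ with unreserved tokens. For such $w$, pass from $\sigma w$ to $\sigma_sw$ one position at a time. Each change exchanges $\theta$-equivalent letters. It occurs in a context, because one side contains $z$. Since $\theta'=\theta$, we get $\bar f_K(\sigma_sw)=\bar f_K(\sigma w)$.

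A partition of the examples gives, for each $y$, a partition of the strings. So by Lemma 2, every partition $\mathcal R$ of the examples into at most $2^{rt/4}$ parts satisfies
$$\mathbb E_s\sum_{R\in\mathcal R}|Q_s(R)-Q(R)|\le\eta:=2|Y|\varepsilon+2^{-\Omega(n)}.\tag{6}$$

**The whole run.** Fix the learner's random seed. The example sequences that give one transcript form a product $R_1\times\dots\times R_T$. Put $L_j=Q_s(R_j)/Q(R_j)$. The total variation distance between the transcript laws under $Q_s^T$ and $Q^T$ is
$$\mathbb E_{Q^T}\Big(1-\prod_jL_j\Big)_+\le\sum_j\mathbb E_{Q^T}|1-L_j|.$$

Fix all examples except the $j$th. At most $2^k$ transcripts remain possible. Their sets $R_j$ partition the example space, and this partition does not depend on $s$. By (6), the $j$th term has average at most $\eta$ over $s$. So the true joint law of secret and transcript is within $T\eta$ of a law under which they are independent.

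**Accuracy.** For a fixed predictor, let $R$ be the set of examples it gets right. Then $Q(R)\le\alpha_d+2^{-\Omega(n)}$. By (6), $Q_s(R)>Q(R)+\sqrt\eta$ for at most a $\sqrt\eta$ fraction of secrets. Hence, for uniform $s$, the learner's accuracy exceeds $\alpha_d+2^{-\Omega(n)}+\sqrt\eta$ with probability at most $T\eta+\sqrt\eta$. Since $\eta=2^{-\Omega(q)}$, this is the stated bound for small $c$.

For a symmetric learner, accuracy has the same law for every $s$, so the bound holds for $\sigma$ itself. For an arbitrary learner, apply the bound after a fixed renaming of tokens. Averaging over all renamings makes the dictionary uniform. ∎

### A.4 Proof of Theorem 1(a)

The learner follows the iteration $\theta\mapsto\theta'$. Fix a representative of each $\theta$-class. Suppose for now that the learner has the map $\tau_0$ sending each token $v$ to the representative of $\sigma(v)$. In the first round this map is constant, so it is known.

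**Summaries.** The *summary* of $w$ consists of its table and its first and last $\lceil C_1\log q\rceil$ tokens. It has $O(q^d+\log^2q)$ bits, which is below $rt/4$. From each example the learner requests the summary and the label.

Each $\pi_s$ preserves $\tau_0$ and permutes the maps listed in the table. It therefore permutes the sets of strings with equal summaries. For this partition, the sum in Lemma 2 does not depend on $s$. So for every $[-1,1]^Y$-valued function $h$ of the summary,
$$\big|\mathbb E\langle h,\ \mathbf 1_y-\bar f_K(\sigma w)\rangle\big|\le2|Y|\varepsilon,\tag{7}$$
where $\mathbf 1_y$ is the one-hot true label.

**Least squares.** For $\tau\in\mathcal T$, set $h_\tau(w)=\bar f_K(\tau w)$ if $\tau$ maps both recorded ends of $w$ into $I$. Otherwise let $h_\tau(w)$ be uniform on $Y$. In the first case the ends determine $[\tau w]M$ and $M[\tau w]$. So by Lemma 1, $h_\tau$ is a function of the summary.

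For large $C_1$, both ends of $\sigma w$ contain $z$ except with probability at most $q^{-2}$. In that case $h_\sigma(w)=\bar f_K(\sigma w)$. Expanding the square and using (7) gives
$$\mathbb E\|h_\tau-\mathbf 1_y\|^2-\mathbb E\|h_\sigma-\mathbf 1_y\|^2=\mathbb E\|h_\tau-h_\sigma\|^2+O(q^{-2}).$$

We have $|\mathcal T|\le|A|^q$. By Hoeffding's inequality, $O(q^5)$ examples estimate all these losses within $q^{-2}$, except with probability $2^{-2q}$. The empirical minimiser $\tau$ then satisfies
$$\mathbb E\|h_\tau(w)-\bar f_K(\sigma w)\|^2=O(q^{-2}).\tag{8}$$

**Refinement.** We claim that $\tau(v)=\tau(v')$ implies $\sigma(v)\,\theta'\,\sigma(v')$. These two letters are $\theta$-equivalent. Suppose a context $(u,u')$ separates them. We take it from a finite list fixed in advance. Say $[u']\in I$; the other case is the same with the sides exchanged.

The state $[u']$ is recurrent for the chain on $M$, and its period divides $m$. Also $n-|u|-1\equiv|u'|\pmod m$. So a random word of length $n-|u|-1$ has value $[u']$ with probability bounded below by a constant. With constant probability, then, the tokens before position $|u|+1$ spell $u$ and those after it have value $[u']$.

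Put $v$ or $v'$ at that position; each has probability $1/q$. The two strings have the same $h_\tau$, but their blurred labels differ by a constant. So the left side of (8) is $\Omega(1/q)$, a contradiction.

Thus the correct $\tau_0$ for $\theta'$ is $\tau$ followed by one of the $|A|^{|A|}$ maps $A\to A$. The learner tries them all, with fresh examples. There are at most $|A|$ rounds, including one at $\theta_d$. So there are $O(1)$ branches, and one is correct throughout.

**Prediction.** Each branch ends with the predictor $\arg\max_yh_\tau(w)(y)$. On the correct branch, (7) and (8) show that its accuracy is at least $\alpha_d-O(1/q)$. The learner estimates the accuracy of every branch within $1/q$, using $O(q^3)$ fresh examples and $O(1)$ bits from each. It outputs the best one. The total failure probability is $O(2^{-2q})$. Renaming the tokens at random beforehand makes the learner symmetric. ∎

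### A.5 Proof of Theorem 2

(a) Write $N=N_\theta$. The group $\Gamma$ contains $\beta\mapsto\nu^{\beta_j}$ for every $\nu\in N$ and every $j$. The iterated commutator of $\nu_1^{\beta_1},\dots,\nu_D^{\beta_D}$ is absorbing. Hence $\gamma_D(N)\subseteq K$.

For the converse, set $\gamma_0(N)=G$ and $\beta_S=\prod_{j\in S}\beta_j$. Let $W_J$ be generated by the functions $\kappa^{\beta_S}$ with $S\supseteq J$ and $\kappa\in\gamma_{|S|}(N)$. Then $\Gamma\subseteq W_\emptyset$. The commutator of $\kappa^{\beta_S}$ and $\kappa'^{\,\beta_{S'}}$ is $[\kappa,\kappa']^{\beta_{S\cup S'}}$, and $[\gamma_i,\gamma_j]\subseteq\gamma_{i+j}$. So each $W_J$ is normal in $W_\emptyset$.

Setting $\beta_j=0$ in an element of $W_J$ deletes only factors from $W_{J\cup\{j\}}$. An absorbing element of $W_J$ becomes trivial when this is done, so it lies in $W_{J\cup\{j\}}$. By induction it lies in $W_{\{1,\dots,D\}}$, and its value is in $\gamma_D(N)$.

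(b) The identity letter pads any pair of group elements to a context. Suppose $\theta$ is congruence modulo a normal subgroup $N$. By (a), $\theta'$ is congruence modulo the largest normal subgroup inside $N$ on whose cosets $\bar f_{\gamma_D(N)}$ is constant. So the iteration stops at a subgroup with the stated property.

Let $L$ have that property, with $L\subseteq N$. The function $\bar f_{\gamma_D(N)}$ is an average of translates of $\bar f_{\gamma_D(L)}$, so it is constant on cosets of $L$. Thus $L$ survives every round, and the final $N$ is the largest such subgroup. For it, $\bar f_{\gamma_D(N)}=\bar f_N$. The product of a uniform word is uniform in $G$, which gives the formula.

(c) If $\gamma_{d+1}(G)=1$, then $K=1$ and $\alpha_d=1$ for every label. Otherwise, let $f$ indicate a set with exactly one element in each coset of $\gamma_{d+1}(G)$. Its blurred label is constant. So $N=G$ in (b), and $\alpha_d<1$. ∎

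### A.6 Proof of Corollary 3

Each evaluation answers $32(P+|Y|+1)$ yes/no questions about one example. So the trainer is a $k$-bit learner with $k\le cq^{d+1}$.

Under the extra assumptions, rename the tokens and permute the initial embedding rows to match. The law of the initialisation does not change. By induction on steps, every floating-point operation receives the same operands as before. The trainer is therefore symmetric, and Theorem 1(b) applies to every dictionary. ∎
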